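\documentclass[11pt]{article}
\usepackage{latexsym,amsmath,amssymb,amsfonts}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\jz}{\langle z\rangle}
\DeclareMathOperator{\dv}{div}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newenvironment{pf}[1][Proof]{\medskip\noindent\textbf{#1}. }{\ $\Box$\medskip}
\begin{document}
\begin{center}
{\LARGE\textbf{Reproducible and Chaotic Emergence\\[4pt]
in a Common Noisy Environment}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\begin{abstract}
We ask whether two populations exposed to the same random environment
end up in the same state. The setting is the Cucker--Smale language
model with $k\ge2$ agents, positions in $\R^d$ with $d\ge2$, both
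kernels equal to $(1+r^2)^{-\beta}$ with $0<\beta<1/2$, and additive
white noise. The answer is yes if the noise is weak or $\beta$ is small.
For scalar languages and $1/4\le\beta<1/2$, strong noise makes the top
Lyapunov exponent positive, and distinct populations almost surely never
merge. In this regime we find the exact order of the exponent. It is
governed by a power $1/5$ when $k\ge3$ and by a power $1/7$ when $k=2$.
\end{abstract}

\section{Introduction}

In the language model of Cucker and Smale \cite{CS} (Sect.~6), agents
move towards those who speak like them and learn from those who live
near them. With positive kernels and no noise, the differences in both
features die out. Shang \cite{Sh}, building on the noisy flocking model
of Cucker and Mordecki \cite{CM}, added a random environment to both
equations (systems II(D) and II(C) in \cite{Sh}). Exact agreement is
then lost, and \cite{Sh} estimates the probability of
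\emph{nearly-emergence}, that is, of the differences becoming small.
Later work on noisy flocking and consensus, such as \cite{TLY,Su,Ha},
likewise compares the agents of one population with each other.

We compare two populations instead. Start them from different states
and let them experience the same environment. Does the environment
alone decide what they eventually do? The structure of system II(C)
suggests that it does. Each feature obeys a linear contraction once the
other feature is given, the matrices involved are symmetric, and the
noiseless system has a globally attracting equilibrium.

We take white noise, positions of dimension at least two, and both
kernels equal to $(1+r^2)^{-\beta}$ with $0<\beta<1/2$. The suggested
answer turns out to be right for weak noise, and at every noise level
if $\beta$ is small. It is wrong for scalar languages under strong
noise when $1/4\le\beta<1/2$. Nearly-emergence then still recurs
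forever, but the motion is chaotic. Our main result, Theorem \ref{t3},
concerns scalar languages and any number of agents. It bounds the top
Lyapunov exponent from both sides by a power of the local $L^2$ norm of
the rescaled kernel.

General criteria for the merging of trajectories under additive noise
are given by Flandoli, Gess and Scheutzow \cite{FGS}. In the opposite
direction, chaos induced by noise and shear was studied by Lin and Young
\cite{LY}. With additive noise it has been proved for the Hopf normal
form by Chemnitz and Engel \cite{CE}, and for a weakly damped oscillator
by Baxendale \cite{Ba}. These two systems are planar. The work closest
to ours in method is that of Bedrossian, Blumenthal and Punshon-Smith
\cite{BBP}. They found an identity linking the exponent to a Fisher
information. From it they deduced that, for a class of weakly damped
systems in arbitrary dimension, the ratio of the exponent to the damping
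tends to infinity, without a rate. Luo and Zhao \cite{LZ} use a related
identity for equations with critical drift.

We also start from the identity of \cite{BBP}. The regularity theory of
\cite{BBP} needs uniformly smooth coefficients, whereas ours become
singular where two languages coincide. The new ingredient is an analysis
of a thin layer around this set, which gives the correct order of the
Fisher information. To our knowledge, the Lyapunov exponent of the noisy
language model has not been studied before.

Section 2 introduces the model and treats the reproducible regime, with
the statements in Section 2.2. Section 3 treats the chaotic regime, with
the statements in Section 3.2. Section 4 records what remains open.

\section{Reproducible emergence}

Throughout the paper $k\ge2$, $d\ge2$, $m\ge1$ and
$0<\beta\le\bar\beta$, where $\bar\beta<1/2$ is arbitrary but fixed.
Unless stated otherwise, positive constants $c,C$ depend only on
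$k,d,m,\bar\beta$. A constant $C_\sigma$ may also depend on $\beta$ and
on the noise intensity $\sigma>0$.

\subsection{Model setup}

Agent $i$ has a position $x_i\in\R^d$ and a language $y_i\in\R^m$. We
write $x_{ij}=x_i-x_j$, and similarly for other vectors. Only
differences matter, so we work in
$$
X=\Big\{x\in(\R^d)^k:\sum_ix_i=0\Big\},\qquad
Y=\Big\{y\in(\R^m)^k:\sum_iy_i=0\Big\}
$$
with the Euclidean norms. Put $Z=X\times Y$, $n=\dim Z$, $z=(x,y)$ and
$\jz=(1+|z|^2)^{1/2}$. For a radial kernel $\psi$, used on both $\R^d$
and $\R^m$, let
$$
(L_yx)_i=\sum_j\psi(y_{ij})x_{ij},\qquad
(L_xy)_i=\sum_j\psi(x_{ij})y_{ij}.
$$
We study system II(C) of \cite{Sh} with these Laplacians and with white
noise:
\begin{equation}\label{sys}
\Big\{\begin{array}{l}
dx=-L_yx\,dt+\sigma\,dW_1\\
dy=-L_xy\,dt+\sigma\,dW_2
\end{array}
\qquad\psi(r)=(1+|r|^2)^{-\beta}.
\end{equation}
Here $W=(W_1,W_2)$ is a standard Brownian motion in $Z$. It arises by
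giving the agents independent noises and subtracting the mean.

It is convenient to normalize the noise. If $\sigma\le1$, we divide $z$
by $\sigma$. If $\sigma\ge1$, we put $\varepsilon=\sigma^{-1/(1-\beta)}$
and multiply $z$ by $\varepsilon$ and time by $\varepsilon^{2\beta}$.
The system becomes
\begin{equation}\label{norm}
dz=b(z)\,dt+dW,\qquad b(z)=-(L_yx,L_xy),
\end{equation}
where now $\psi(r)=(1+\sigma^2|r|^2)^{-\beta}$ if $\sigma\le1$, and
$\psi(r)=(\varepsilon^2+|r|^2)^{-\beta}$ if $\sigma\ge1$. From here on
$\psi$ is this normalized kernel, and all proofs refer to (\ref{norm}).
In both cases
\begin{equation}\label{ker}
(1+|r|^2)^{-\beta}\le\psi(r)\le1\vee|r|^{-2\beta},\qquad
|\nabla\psi(r)|\le\frac{2\beta\psi(r)}{|r|}.
\end{equation}
Since $\sum_{i<j}|x_{ij}|^2=k|x|^2$, and likewise for $y$, we have
\begin{equation}\label{drift}
\langle z,b(z)\rangle\le-\frac{k|z|^2}{(1+2|z|^2)^{1/2}},\qquad
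|b(z)|+\|Db(z)\|\le C_\sigma\jz .
\end{equation}
The generator $\cL=\frac12\Delta+b\cdot\nabla$ therefore satisfies
$\cL\jz^N\le C_N-c\jz^{N-1}$ for $N\ge2$. By the standard theory of
nondegenerate diffusions \cite{Kh} (Ch.~4), the process is positive
recurrent and has a unique stationary law. This law has a smooth
positive density $\rho$, whose moments are bounded uniformly in
$\beta,\sigma$. The ergodic theorem holds from every initial state. In
particular, nearly-emergence of both features, at any prescribed
accuracy, almost surely occurs at arbitrarily late times.

Let $S_t:Z\to Z$ be the random solution map. A tangent vector
$v_t=DS_t(z)v_0=(\xi,\eta)$ solves $v'=Db(z_t)v$, that is,
\begin{equation}\label{lin}
\begin{split}
\xi_i'&=-(L_y\xi)_i-\sum_j\big(\nabla\psi(y_{ij})\cdot\eta_{ij}\big)x_{ij},\\
\eta_i'&=-(L_x\eta)_i-\sum_j\big(\nabla\psi(x_{ij})\cdot\xi_{ij}\big)y_{ij}.
\end{split}
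\end{equation}
By (\ref{drift}) and the multiplicative ergodic theorem \cite{Ar}, the
limit
$$
\Lambda=\lim_{t\to\infty}\frac1t\ln\|DS_t(z)\|
$$
exists almost surely and is a constant. This holds for every $z$, since
$S_1(z)$ has a density. The top Lyapunov exponent of the original system
(\ref{sys}) is
$$
\lambda=(1\vee\sigma)^{-\frac{2\beta}{1-\beta}}\Lambda .
$$

\begin{definition}
Emergence is reproducible if, for all $z,z'\in Z$, almost surely
$|S_t(z)-S_t(z')|\to0$ exponentially fast. It is chaotic if $\lambda>0$.
\end{definition}

\subsection{Main results}

\begin{theorem}\label{t1}
(i) For fixed $\beta$, $\Lambda\to-k$ as $\sigma\to0$.\\
(ii) $\Lambda\to-k$ as $\beta\to0$, uniformly in $\sigma>0$.\\
(iii) If $m\ge2$, then $|\Lambda|\le C$ for all $\sigma>0$ and
$\beta\le\bar\beta$.
\end{theorem}

\begin{theorem}\label{t2}
If $\lambda<0$, then emergence is reproducible. In particular, this is
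so for all small $\sigma$ when $\beta$ is fixed, and for all $\sigma>0$
when $\beta$ is below a positive constant depending on $k,d,m$.
\end{theorem}

\subsection{Proof of Theorem \ref{t1}}

We first need estimates on $\rho$ that survive the limit
$\sigma\to\infty$.

\begin{proposition}\label{p1}
For every $N$ we have $\rho(z)\le C_N\jz^{-N}$, uniformly in
$\beta,\sigma$. The densities $\rho$ are equicontinuous on compact sets.
If $m=1$, the integral of $\rho$ over the hyperplane $\cW=\{y_1=y_2\}$
is at least $c$.
\end{proposition}

\begin{pf}
Let $\rho_s(z)$ be the average of $\rho$ over the ball $B_s(z)$, where
$s\le1$. Green's formula gives
$\rho_s(z)-\rho(z)=\int_{|h|<s}K_s(h)\Delta\rho(z+h)\,dh$, where $K_s$
vanishes on $|h|=s$ and $|\nabla K_s(h)|\le C|h|^{1-n}$. We insert
$\Delta\rho=2\dv(b\rho)$ and integrate by parts. By (\ref{ker}),
$|b(z)|\le C\jz\sum_\ell(1+|\ell(z)|^{-2\beta})$ for a fixed finite set
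of nonzero linear forms $\ell$. Summing over dyadic shells gives
$\int_{|h|<s}|h|^{1-n}|\ell(z+h)|^{-2\beta}dh\le Cs^{1-2\beta}$. Hence
\begin{equation}\label{mv}
|\rho(z)-\rho_s(z)|\le C\jz s^{1-2\beta}\sup_{B_s(z)}\rho .
\end{equation}

Fix $z_0$ and let $r=c\langle z_0\rangle^{-1/(1-2\beta)}$ with $c$
small. Let $z$ maximize $(r-|z-z_0|)^n\rho(z)$ on $B_r(z_0)$, and take
$s=(r-|z-z_0|)/2$. Then $\sup_{B_s(z)}\rho\le2^n\rho(z)$, so (\ref{mv})
gives $\rho(z)\le2\rho_s(z)$. Therefore
$$
r^n\rho(z_0)\le(2s)^n\rho(z)\le C\int_{B_r(z_0)}\rho .
$$
The moment bounds now give the first assertion. The second follows from
(\ref{mv}), because $\rho_s$ has Lipschitz constant at most $C/s$.

For the third, let $F=\sum_{i<j}|y_{ij}|$ and
$a_i=\sum_l\mathrm{sign}(y_{il})$. If $y_i>y_j$, then $a_i-a_j\ge2$. So
almost everywhere
$$
-b\cdot\nabla F=\sum_{i<j}\psi(x_{ij})y_{ij}(a_i-a_j)
\ge2\sum_{i<j}\psi(x_{ij})|y_{ij}|.
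$$
Under $\rho$ the agents are exchangeable, and $y_{12}$ has a bounded
continuous density $\varrho$. Apply $\int\cL F_\iota\,\rho=0$ to
$F_\iota=\sum_{i<j}(\iota^2+y_{ij}^2)^{1/2}$ and let $\iota\to0$. This
yields $\varrho(0)\ge\int\psi(x_{12})|y_{12}|\rho$. The right side is at
least $c$, by (\ref{ker}) and the first assertion.
\end{pf}

Put
$$
H(x)=\sum_{i<j}\big(|\psi(x_{ij})-1|+|\nabla\psi(x_{ij})|\big)
\le C\sum_{i<j}\big(1+|x_{ij}|^{-1-2\bar\beta}\big).
$$
The majorant is locally integrable because $d\ge2$. For $m=1$ the
corresponding majorant in $y$ is not. In that case we remove $\psi'$
from (\ref{lin}) by a change of variables of Zvonkin's type \cite{Zv}.
Set
$$
\Psi(r)=\int_0^r(\psi-1),\qquad
G(y)=\sum_{i<j}\big(|\psi(y_{ij})-1|+|\Psi(y_{ij})|\big),
$$
and note that $|\Psi(r)|\le C(1+|r|)$. The weight $w$ below will be
needed in Section 3.

\begin{proposition}\label{p2}
Let $m=1$ and let $w=w(y)\ge1$ be smooth. Then
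\begin{equation}\label{up}
\Lambda\le-k+C\int\jz^C\Big(G+H+GH+\frac{G^2}{w^2}+wH|y|
+\frac{|\cL w|}{w}+\frac{|\nabla w|^2}{w^2}\Big)\rho\,dz .
\end{equation}
\end{proposition}

\begin{pf}
We may assume that the integral is finite. Define $P(z):Y\to X$ by
$(P\eta)_i=\sum_j\Psi(y_{ij})\eta_{ij}x_{ij}$, and let
$\tilde\xi=\xi+P\eta$. We have $\frac12\Delta\Psi(y_{ij})=\psi'(y_{ij})$,
and $P$ is linear in $x$. So the It\^o correction cancels the terms of
(\ref{lin}) that contain $\psi'(y_{ij})$:
$$
d\tilde\xi=\big(-L_y\xi+(b\cdot\nabla P)\eta+P\eta'\big)dt
+\sum_l(\partial_lP)\eta\,dW^l .
$$
In this proof, $O(\cdot)$ may hide a factor $C\jz^C$. Both $P$ and
$\nabla_xP$ are $O(1\wedge G)$, and $\nabla_yP=O(G)$. Also
$L_y=k\,\mathrm{Id}+O(G)$ on $X$ and $L_x=k\,\mathrm{Id}+O(H)$ on $Y$.
Put $V=(\tilde\xi,w\eta)$, so that $|\eta|\le|V|/w$ and $\xi=O(|V|)$.
Then
\begin{align*}
d\tilde\xi&=\big(-k\tilde\xi+O(G+GH)|V|\big)dt+O(G/w)|V|\,dW,\\
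d(w\eta)&=\big(-kw\eta+O(H+wH|y|+|\cL w|/w)|V|\big)dt
+O(|\nabla w|/w)|V|\,dW .
\end{align*}
Apply It\^o's formula to $\ln|V|$. By the ergodic theorem, the bracket
of the martingale part grows at most linearly, so that part is $o(t)$.
Hence $\limsup t^{-1}\ln|V_t|$ is at most the right side of (\ref{up}).
At the arbitrarily late times when $|z_t|\le1$ we have $|v_t|\le C|V_t|$.
Letting $v_0$ run through a basis gives the claim.
\end{pf}

\begin{pf}[Proof of Theorem \ref{t1}]
We have $\dv b=-2\sum_{i<j}\big(d\,\psi(y_{ij})+m\,\psi(x_{ij})\big)$.
Liouville's formula and Proposition \ref{p1} give
\begin{equation}\label{div}
\Lambda\ge\frac1n\int(\dv b)\rho,\qquad
\Big|\int(\dv b)\rho\Big|\le C .
\end{equation}
If $m\ge2$, define $H(y)$ in the same way as $H(x)$. By (\ref{lin}),
$$
\Lambda\le-k+\int\|Db+k\,\mathrm{Id}\|\rho
\le-k+C\int\jz\big(H(x)+H(y)\big)\rho\le C,
$$
which proves (iii). For (i) and (ii) we use this estimate if $m\ge2$,
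and (\ref{up}) with $w=1$ if $m=1$. Take any sequence of parameters with
$\sigma\to0$ or $\beta\to0$. Along it, $\psi\to1$ and $\nabla\psi\to0$
away from the origin, and $\Psi\to0$. Moreover,
$G^2\le C\jz^2+C\sum_{i<j}|y_{ij}|^{-1/2}$ once $\sigma\le1$ or
$\beta\le1/8$. By Proposition \ref{p1} and dominated convergence, the
upper bounds tend to $-k$. So does the lower bound in (\ref{div}), since
$n=(k-1)(d+m)$.
\end{pf}

\subsection{Proof of Theorem \ref{t2}}

The passage from local to global contraction follows a familiar pattern;
compare \cite{LJ,FGS}.

\begin{pf}[Proof of Theorem \ref{t2}]
Let $z_0$ have law $\rho$ and be independent of $W$. By the subadditive
ergodic theorem, there is $T$ with $E\ln\|DS_T(z_0)\|<0$. By
(\ref{drift}) and Gronwall's lemma,
\begin{equation}\label{int}
E\sup_{t\le T}\ \sup_{B_1(z_0)}\ln^+\|DS_t\|<\infty .
\end{equation}
By monotone convergence, $\ln\sup_{B_r(z_0)}\|DS_T\|$ has negative mean
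for some $r\in(0,1]$. Let $\Sigma_j$ be its Birkhoff sums along the
stationary trajectory at time step $T$, with $\Sigma_0=0$. Then
$\Sigma_j/j$ has a negative limit. If $|z-z_0|<r\exp(-\sup_j\Sigma_j)$,
induction gives
$$
|S_{jT}(z)-S_{jT}(z_0)|\le e^{\Sigma_j}|z-z_0|\qquad(j\ge0).
$$
By (\ref{int}), intermediate times cost only a factor $e^{o(j)}$. Thus
almost every point almost surely has a neighborhood whose images shrink
exponentially. The origin has this property too, since $S_1$ is
continuous and $S_1(0)$ has a density. Choose $r_0>0$ so that the images
of $B_{r_0}(0)$ shrink exponentially with probability at least $1/2$.

Now consider two solutions $z_t,z_t'$. The function
$\jz^2+\langle z'\rangle^2$ is a Lyapunov function for the pair. So the
pair visits a fixed compact set $K$ at arbitrarily late times. By
(\ref{drift}), the noiseless flow takes $K$ into $B_{r_0/2}(0)^2$ in a
fixed time. The noisy flow takes $K$ into $B_{r_0}(0)^2$ if $W$ stays
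small during that time, which has positive probability. Hence the
probability of exponential merging is bounded below on $K$. The strong
Markov property and L\'evy's zero-one law show that it equals one from
every initial pair. The last assertion follows from Theorem \ref{t1}.
\end{pf}

\section{Chaotic emergence}

\subsection{Model setup (scalar languages)}

In this section $m=1$, so the languages of two agents can cross. We will
see that the bound in Theorem \ref{t1}(iii) then fails. Define
$$
p=\left\{\begin{array}{ll}2,&\text{if }k\ge3\\3,&\text{if }k=2\end{array}\right.
\qquad
\kappa=\frac1{2p+1}=
\left\{\begin{array}{ll}1/5,&\text{if }k\ge3\\1/7,&\text{if }k=2\end{array}\right.
$$
and, for $\sigma\ge1$,
$$
J=\int_{-1}^1\psi(r)^2dr
=\int_{-1}^1\big(\sigma^{-\frac2{1-\beta}}+r^2\big)^{-2\beta}dr\ge1,
\qquad\delta=J^{-\kappa}.
$$
Let $\Sph$ be the unit sphere of $Z$. The Markov process
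$(z_t,v_t/|v_t|)$ on $Z\times\Sph$ is called the projective process. It
has a stationary law, by the Krylov--Bogoliubov argument.

\subsection{Main results}

\begin{theorem}\label{t3}
Let $m=1$, $k\ge2$, $d\ge2$ and $\bar\beta<1/2$. There are $c,C>0$ such
that, for all $0<\beta\le\bar\beta$ and $\sigma\ge1$,
$$
cJ^\kappa-C\ \le\ \sigma^{\frac{2\beta}{1-\beta}}\lambda\ \le\ CJ^\kappa .
$$
\end{theorem}

Write $\asymp$ for equality up to positive factors independent of
$\sigma$. As $\sigma\to\infty$, we have $J\to2/(1-4\beta)$ if
$\beta<1/4$, $J\asymp\ln\sigma$ if $\beta=1/4$, and
$J\asymp\sigma^{(4\beta-1)/(1-\beta)}$ if $\beta>1/4$. This gives the
following.

\begin{corollary}\label{c1}
Let $m=1$ and $0<\beta<1/2$. As $\sigma\to\infty$, the normalized
exponent $\Lambda$ stays bounded if $\beta<1/4$, and tends to $+\infty$
if $\beta\ge1/4$. For large $\sigma$,
$$
\lambda\asymp\left\{\begin{array}{ll}
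\sigma^{-2/3}(\ln\sigma)^\kappa,&\text{if }\beta=1/4\\[3pt]
\sigma^{\frac{\kappa(4\beta-1)-2\beta}{1-\beta}},&\text{if }1/4<\beta<1/2.
\end{array}\right.
$$
Moreover, there is $\beta_*=\beta_*(k,d)<1/4$ such that, for each
$\beta\in(\beta_*,1/2)$, emergence is chaotic for all large $\sigma$.
\end{corollary}

The instability is not confined to infinitesimal perturbations.

\begin{theorem}\label{t4}
Let $m=1$ and $\lambda>0$. Then for all $z\ne z'$, almost surely,
$$
\lim_{r\to0}\ \limsup_{T\to\infty}\frac1T\int_0^T
\mathbf{1}\{|S_t(z)-S_t(z')|\le r\}\,dt=0 .
$$
In particular, the two populations merge with probability zero.
\end{theorem}

So for $m=1$ and $\beta_*<\beta<1/2$, raising the noise intensity alone
changes the probability of merging from one to zero.

\begin{remark}
Here is an informal reading of $\kappa$, which the proofs do not use.
Two languages within distance $\delta$ stay so for a time $\delta^2$.
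During this time the term $\psi'(y_{12})$ feeds $\eta_{12}$ into $\xi$
with gain $(J\delta)^{1/2}$. A third agent feeds $\xi$ back into
$\eta_{12}$ with gain $\delta^2$. Without a third agent the feedback
carries the factor $y_{12}$, and its gain is $\delta^3$. The loop has
gain one when $J\delta^{2p+1}=1$, and such encounters occur at rate
$1/\delta$. A balance of this kind underlies the $2/3$ law of Pinsky and
Wihstutz \cite{PW} for nilpotent linear systems.
\end{remark}

\subsection{Proof of Theorem \ref{t3}}

For $a\in\R^d$ or $a\in\R$, let $[a]_{ij}$ be the element of $X$ or $Y$
with $a$ in place $i$, $-a$ in place $j$, and zeros elsewhere. For
$v=(\xi,\eta)$ and $a\in\R^d$, set
\begin{align*}
M_{ij}v&=([\xi_{ij}]_{ij},0),&N_{ij}(a)v&=(\eta_{ij}[a]_{ij},0),\\
M'_{ij}v&=(0,[\eta_{ij}]_{ij}),&N'_{ij}(a)v&=(0,[a\cdot\xi_{ij}]_{ij}).
\end{align*}
Then (\ref{lin}) says that
\begin{equation}\label{dec}
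-Db=\sum_{i<j}\Big(\psi(y_{ij})M_{ij}+\psi'(y_{ij})N_{ij}(x_{ij})
+\psi(x_{ij})M'_{ij}+y_{ij}N'_{ij}(\nabla\psi(x_{ij}))\Big).
\end{equation}

Identity (\ref{fi}) below is due to \cite{BBP} (Prop.~1.4). We include a
proof so that the uniqueness and entropy hypotheses made there need not
be checked.

\begin{proposition}\label{p3}
For any $\sigma>0$, every stationary law $\pi$ of the projective process
has a smooth density $f$ and satisfies
$\int\langle v,Db(z)v\rangle\,d\pi=\Lambda$. Moreover,
\begin{equation}\label{fi}
I:=\int_{\{f>0\}}\frac{|\nabla_zf|^2}{f}=2n\Lambda-4\int(\dv b)\rho .
\end{equation}
\end{proposition}

\begin{pf}
Let $\mathcal{M}$ be the span of all the matrices
$M_{ij},N_{ij}(a),M'_{ij},N'_{ij}(a)$. We claim that at every $z$ the
matrices $\partial^\alpha Db(z)$, $|\alpha|\ge1$, span $\mathcal{M}$.
Take a linear functional on $\mathcal{M}$ that annihilates them. By
analyticity, its value on (\ref{dec}) is independent of $z$. This value
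is $\sum_{i<j}F_{ij}(x_{ij},y_{ij})$, where each $F_{ij}$ has the form
$$
F(r,u)=c_1\psi(u)+\psi'(u)\,a_1\cdot r+c_2\psi(r)+u\,a_2\cdot\nabla\psi(r).
$$
By translation invariance, the sum is constant on $(\R^{d+1})^k$.
Differentiating with respect to agents $i$ and $j$ shows that $F_{ij}$
is affine. Letting $|r|\to\infty$, we see that its slope in $r$ is
$\psi'(u)a_1$. This cannot depend on $u$, so $a_1=0$ and $F$ is
independent of $r$. It follows that $c_2=0$ and $a_2=0$, and then that
$c_1=0$. The claim is proved.

The projective process has generator $\frac12\Delta_z+\hat b$, where
$$
\hat b=(b,\ Db\,v-Qv),\qquad Q=\langle v,Db\,v\rangle .
$$
Consider the fields $\partial_{z_l}$ and their iterated brackets with
$\hat b$. By the claim, each field induced on $\Sph$ by a matrix in
$\mathcal{M}$ is locally a combination of these with smooth
coefficients. If $\eta\ne0$, the pairs with $\eta_{ij}\ne0$ form a
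connected graph, so the vectors $N_{ij}(a)v$ and $M'_{ij}v$ span $Z$. If
$\eta=0$, the pairs with $\xi_{ij}\ne0$ form a connected graph, and $Z$
is spanned by the vectors $N'_{ij}(a)v$ and
$$
[N_{ij}(a),N'_{ij}(a')]v=\big(2(a'\cdot\xi_{ij})[a]_{ij},0\big).
$$
Thus the Lie algebra generated by $\hat b$ and the $\partial_{z_l}$ has
full rank everywhere. By H\"ormander's theorem \cite{Ho}, $\pi$ has a
smooth density $f$, and $\frac12\Delta_zf=\dv(\hat bf)$.

The $z$-marginal of $\pi$ is $\rho$. By the multiplicative ergodic
theorem, almost surely all $v_0$ outside a proper subspace grow at rate
$\Lambda$. Since $\pi$ has a density, Fubini's theorem shows that
$t^{-1}\ln|v_t|\to\Lambda$ almost surely when the initial law is $\pi$.
The left side is the time average of $Q$, so $\int Q\,d\pi=\Lambda$.

Finally, $\dv\hat b=2\dv b-nQ$. Take $\theta\in C_c^\infty(0,\infty)$
with $0\le\theta\le1$. Define $\Theta$ by $\Theta(0)=\Theta'(0)=0$ and
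$\Theta''(t)=\theta(t)/t$. The chain rule gives
$$
\tfrac12\Delta_z\Theta(f)-\dv(\hat b\,\Theta(f))
=\tfrac12\Theta''(f)|\nabla_zf|^2+\Big(\int_0^f\theta\Big)\dv\hat b .
$$
Integrate against a cutoff $\chi(z/R)$ and let $R\to\infty$. The left
side contributes nothing in the limit, by (\ref{drift}) and the bound
$0\le\Theta(f)\le C_\theta f$. Now let $\theta\uparrow1$. Monotone and
dominated convergence give $I/2=-\int\dv\hat b\,d\pi$, which is
(\ref{fi}).
\end{pf}

Fix one such $\pi$ for each $(\beta,\sigma)$. Since $\nabla f=0$ on
$\{f=0\}$, integration by parts and the Cauchy--Schwarz inequality give
\begin{equation}\label{cs}
\Big|\int\partial_{z_l}F\,d\pi\Big|\le\sqrt I\,\|F\|_{L^2(\pi)},
\qquad F\in C_c^\infty(Z\times\Sph).
\end{equation}

We will bound $I$ from below by working near one point of $\cW$. Let
$u=y_{12}$, so that $\cW=\{u=0\}$. The drift of $u$ is
$$
b_u=-2\psi(x_{12})u-\sum_{j\ge3}\big(\psi(x_{1j})y_{1j}-\psi(x_{2j})y_{2j}\big)
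=u^{p-2}g(z),
$$
where $g=b_u$ if $k\ge3$, and $g=-2\psi(x_{12})$ if $k=2$. Put
$e(z)=([x_{12}]_{12},0)$.

\begin{proposition}\label{p4}
Let $g_0$ be the function $g$ formed with the kernel
$\psi_0(r)=|r|^{-2\beta_0}$, where $\beta_0>0$. At almost every
$z\in\cW$, the Hessian of $g_0|_{\cW}$ is invertible and
$Dg_0(z)e(z)\ne0$.
\end{proposition}

\begin{pf}
For $r\ne0$ the matrix $\nabla^2\psi_0(r)$ is invertible, and
$\nabla\psi_0(r)$ is a nonzero eigenvector of it, parallel to $r$. This
settles the case $k=2$.

Let $k\ge3$. The points of $\cW$ with distinct positions form a
connected set, since $d\ge2$, and $g_0$ is analytic there. So it
suffices to verify each property at one point. In the coordinates
$r_j=x_{j1}$ ($j\ge2$) and $\tau_j=y_{j1}$ ($j\ge3$),
\begin{align*}
g_0|_{\cW}&=\sum_{j\ge3}\tau_j\big(\psi_0(r_j)-\psi_0(r_j-r_2)\big),\\
Dg_0\,e&=\sum_{j\ge3}\tau_j\big(\nabla\psi_0(r_j)+\nabla\psi_0(r_j-r_2)\big)\cdot r_2 .
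\end{align*}
The second expression is nonzero if $r_3=2r_2$, $\tau_3=1$ and the other
$\tau_j$ vanish.

For the Hessian, substitute $r_2=R\hat r$. Evaluate at $\tau_j=1$, at
fixed distinct nonzero $r_j$ ($j\ge3$), and at a fixed $\hat r\ne0$. As
$R\to\infty$, the Hessian in the variables $((r_j,\tau_j)_{j\ge3},\hat r)$
is
$$
\begin{pmatrix}
K+o(1)&O(R^{-2\beta_0})\\
O(R^{-2\beta_0})&-R^{-2\beta_0}\big((k-2)\nabla^2\psi_0(\hat r)+o(1)\big)
\end{pmatrix}.
$$
Here $K$ is block diagonal with blocks
$\left(\begin{smallmatrix}\nabla^2\psi_0(r_j)&\nabla\psi_0(r_j)\\
\nabla\psi_0(r_j)^T&0\end{smallmatrix}\right)$, which are invertible by
the first sentence of the proof. The Schur complement of the upper left
block is $-R^{-2\beta_0}((k-2)\nabla^2\psi_0(\hat r)+o(1))$. It is
invertible for large $R$.
\end{pf}

The next proposition is the heart of the paper.

\begin{proposition}\label{p5}
There are $c,J_0>0$ such that $I\ge c/\delta$ whenever $J\ge J_0$.
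\end{proposition}

\begin{pf}
Suppose not. Then along some sequence of parameters we have $\delta\to0$
and $I\delta\to0$. All limits below are taken along this sequence or a
subsequence. Constants may depend on the point and the test functions
that we choose, but not on the index of the sequence.

Since $J\to\infty$, we have $\varepsilon\to0$, and we may assume that
$\beta\to\beta_0\in[1/4,\bar\beta]$. By Proposition \ref{p1}, we may
also assume that $\rho\to\rho_0$ locally uniformly, with
$\int_{\cW}\rho_0>0$. Choose $z_*\in\cW$ with $\rho_0(z_*)>0$ at which
both conclusions of Proposition \ref{p4} hold. We also require that the
positions at $z_*$ be distinct, and that $y_1=y_2$ be the only
coincidence of languages.

On a small ball $U$ around $z_*$, the function $g$ converges to $g_0$
with all derivatives. There $|b|\le C\psi(u)$ and $|b_u|\le C$. By
(\ref{dec}),
$$
Db=-\psi'(u)N-\psi(u)M+E,\qquad M=M_{12},\qquad Nv=s(v)e(z),
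$$
where $s(v)=\eta_{12}$ and $\|E\|\le C$ on $U$. Put $q=Dg(z)v$ and
$\gamma=Dg(z)e(z)$. We have $s(Nv)=s(Mv)=0$, and hence
\begin{equation}\label{sE}
s(Ev)=Db_u(z)v=u^{p-2}q+(p-2)gs .
\end{equation}
Write $z=(z',u)$, where $z'$ is the orthogonal projection of $z$ on
$\cW$, and let $\nabla'$ be the gradient in $z'$. If $s(v)=0$, then
$v\in\cW$, and $\nabla'q$ at $z_*$ is the Hessian of $g|_{\cW}$ applied
to $v$. By compactness of $\Sph$, we may shrink $U$ and discard finitely
many indices so that
\begin{equation}\label{nd}
|\nabla'q|+|s|\ge c_0|v|,\qquad|\gamma|\ge c_0\qquad\text{on }U
\end{equation}
for some $c_0>0$.

We observe the tangent vector through the rescaled direction
$$
\omega=(\omega_1,\omega_2,\omega_3)=\frac{(q,\ \delta^{-p}s,\ \delta|v|)}{R},
\qquad R=\big(q^2+\delta^{-2p}s^2+\delta^2|v|^2\big)^{1/2}.
$$
Let $\phi$ be a smooth function on the unit sphere of $\R^3$, extended
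to be positively homogeneous of degree zero, and let $\Phi=\phi(\omega)$.
For a matrix $A$, let $\partial_A$ denote differentiation in $v$ in the
direction $Av$. We have $|v|/R=\omega_3/\delta$ and
$|\nabla_zq|\le C|v|$. The chain rule and (\ref{sE}) therefore give, on
$U$,
\begin{align}
&|\nabla_z\Phi|+|\partial_M\Phi|\le C\omega_3/\delta,\label{d1}\\
&\partial_E\Phi=\delta^{-p}u^{p-2}\omega_1\partial_2\phi(\omega)+O(1/\delta),\label{d2}\\
&\partial_N\Phi=\delta^p\omega_2\Big(\gamma\,\partial_1\phi(\omega)
+\delta\frac{\langle v,e\rangle}{|v|}\partial_3\phi(\omega)\Big),
\qquad|\nabla_z\partial_N\Phi|\le C\delta^{p-1}.\label{d3}
\end{align}
Let $F$ be smooth, compactly supported in $z\in U$, and positively
homogeneous of degree zero in $v$. Stationarity of $\pi$ gives
\begin{equation}\label{st}
\int\Big(\tfrac12\Delta_zF+b\cdot\nabla_zF-\psi'(u)\partial_NF
-\psi(u)\partial_MF+\partial_EF\Big)d\pi=0 .
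\end{equation}

Choose smooth nonnegative cutoffs $\chi(z')$ and $\chi_0(u)$ whose
product is supported in $U\cap\{|u|<1\}$, with $\chi(z_*)>0$ and
$\chi_0=1$ near $0$. For $u$ in the support of $\chi_0$, define measures
$\nu_u$ on the unit sphere of $\R^3$ by
$$
\nu_u(\phi)=\int_{\cW}\int_{\Sph}\chi(z')\,\phi(\omega)f(z',u,v)\,dv\,dz',
$$
where $dz'$ is normalized so that $dz=dz'du$. Their masses are uniformly
bounded. We may assume that $\nu_0$ converges weakly to a measure $\nu$.
Its mass is $\int_{\cW}\chi\rho_0>0$. We show in three steps that this
is impossible.

\smallskip
\emph{Step 1: $\nu$ is carried by $\{\omega_3=0\}$ and describes the
whole layer $|u|\le2\delta$.} Take $h\in C_c^\infty(\R)$ with $h\ge0$
and $h=1$ on $[-2,2]$. For $|v|=1$,
$$
\nabla'\omega_1\cdot\nabla'q
=\frac{\delta^{-2p}s^2+\delta^2}{R^3}|\nabla'q|^2
\ge\frac{\omega_3^3}{\delta}|\nabla'q|^2 .
$$
Apply (\ref{cs}) to the divergence in $z'$ of the field
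$\chi(z')h(u/\delta)\omega_1\nabla'q$. This field is bounded, and its
support has $\pi$-measure $O(\delta)$. Since $h$ is not differentiated,
we obtain
$$
\frac1\delta\int\chi\,h(u/\delta)\,\omega_3^3|\nabla'q|^2d\pi
\le C\sqrt{I\delta}+C\delta\to0 .
$$
Where $|\nabla'q|<c_0/2$, (\ref{nd}) gives $|s|\ge c_0/2$, and so
$\omega_3\le C\delta^{p+1}$. With H\"older's inequality we conclude that
\begin{equation}\label{w3}
\frac1\delta\int_{-2\delta}^{2\delta}\nu_u(\omega_3)\,du\to0 .
\end{equation}
Next differentiate $\nu_u(\phi)$ in $u$. The Cauchy--Schwarz inequality
handles the term with $\partial_uf$, and (\ref{d1}) handles the term
with $\partial_u\Phi$:
$$
\int_{-2\delta}^{2\delta}|\partial_u\nu_u(\phi)|\,du
\le C\sqrt{I\delta}+\frac C\delta\int_{-2\delta}^{2\delta}\nu_u(\omega_3)\,du\to0 .
$$
Thus, for every smooth $\phi$,
\begin{equation}\label{unif}
\sup_{|u|\le2\delta}|\nu_u(\phi)-\nu(\phi)|\to0 .
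\end{equation}
By (\ref{w3}), $\nu(\omega_3)=0$. All our measures live on
$\{\omega_3\ge0\}$, so the step is complete.

\smallskip
\emph{Step 2: $\nu$ is carried by the two points $(\pm1,0,0)$.} Let
$\chi_1=\chi\chi_0/\gamma$ and use $F=\chi_1\Psi(u)\Phi$ in (\ref{st}).
On $[-1,1]$ the function $\Psi$ is uniformly bounded and $\psi\ge c$.
Also $\int_{-1}^1\psi\le C$ and $\int_{-1}^1\psi^2=J=\delta^{-2p-1}$.
Since $|\nabla_zF|\le C(\psi(u)+1/\delta)$, inequality (\ref{cs}) gives
$|\int\Delta_zF\,d\pi|\le C\sqrt{IJ}$. Since $b_u$ is bounded, both
$b\cdot\nabla_zF$ and $\psi(u)\partial_MF$ are $O(\psi(u)/\delta)$. By
(\ref{d2}), $\partial_EF=O(\delta^{-p})$. Therefore
$$
\Big|\int\psi'(u)\chi_1\Psi\,\partial_N\Phi\,d\pi\Big|
\le C\big(\sqrt{IJ}+\delta^{-p}\big).
$$
On the other hand, by (\ref{d3}),
$$
\partial_u\big(\psi\chi_1\Psi\,\partial_N\Phi\big)
=\psi'\chi_1\Psi\,\partial_N\Phi+\psi^2\chi_1\partial_N\Phi
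+O(\delta^{p-1}\psi).
$$
By (\ref{cs}), the left side has $\pi$-integral $O(\delta^p\sqrt{IJ})$.
Hence
$|\int\psi^2\chi_1\partial_N\Phi\,d\pi|\le C(\sqrt{IJ}+\delta^{-p})$. We
divide by $J\delta^p$ and use (\ref{d3}) again:
$$
\Big|\int\frac{\psi(u)^2}{J}\chi_0(u)\,\nu_u(\omega_2\partial_1\phi)\,du\Big|
\le C\big(\sqrt{I\delta}+\delta\big)\to0 .
$$
The probability density $\psi^2/J$ on $[-1,1]$ gives $\{|u|>\delta\}$
mass at most $2/(J\delta^2)$, which tends to zero. So (\ref{unif})
yields $\nu(\omega_2\partial_1\phi)=0$ for every $\phi$.

On the circle $\omega=(\cos\alpha,\sin\alpha,0)$ we have
$\omega_2\partial_1\phi=-\sin^2\alpha\,\partial_\alpha\phi$. Thus
$\sin^2\alpha\,\nu(d\alpha)$ is a constant multiple of $d\alpha$. The
constant is zero, because $\nu$ is finite and $1/\sin^2\alpha$ is not
integrable. This completes the step.

\smallskip
\emph{Step 3: the contradiction.} Take a nonzero smooth $h\ge0$
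supported in $[1,2]$, and let $\phi=\omega_1\omega_2$ on the unit sphere.
Use $F=\chi(z')h(u/\delta)\Phi$ in (\ref{st}), and multiply by $\delta$.
The support of $F$ has $\pi$-measure $O(\delta)$. On it,
$$
|\nabla_zF|\le C/\delta,\qquad\psi(u)\le C\delta^{-2\beta},\qquad
|\psi'(u)|\le C\delta^{-1-2\beta}.
$$
By (\ref{cs}), the Laplacian contributes $O(\sqrt{I\delta})$. The terms
$b\cdot\nabla_zF$, $\psi'\partial_NF$ and $\psi\,\partial_MF$, and the
remainder in (\ref{d2}), are pointwise $O(\delta^{-1-2\beta})$. They
contribute $O(\delta^{1-2\beta})$, which tends to zero as
$\beta\le\bar\beta<1/2$. Only the leading term of (\ref{d2}) is left.
Substituting $u=\delta r$, we get
$$
\int_1^2r^{p-2}h(r)\,\nu_{\delta r}(\omega_1\partial_2\phi)\,dr\to0 .
$$
By (\ref{unif}), $\nu(\omega_1\partial_2\phi)=0$. But
$\omega_1\partial_2\phi=1$ at $(\pm1,0,0)$. By Step 2, $\nu$ has mass
zero, a contradiction.
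\end{pf}

\begin{pf}[Proof of Theorem \ref{t3}]
We must show that $c/\delta-C\le\Lambda\le C/\delta$. By (\ref{fi}) and
(\ref{div}), $\Lambda\ge I/(2n)-C$. The lower bound follows from
Proposition \ref{p5} if $J\ge J_0$, and by enlarging $C$ if $J<J_0$.

For the upper bound, apply Proposition \ref{p2} with
$$
w=1+\sum_{i<j}(\delta^2+y_{ij}^2)^{-p/2}.
$$
Recall that $G$ and $w$ depend only on $y$, while $H$ depends only on
$x$. By Proposition \ref{p1} and Fubini's theorem, the terms $G+H+GH$
contribute at most $C$. The term $G^2/w^2$ contributes at most
$$
C+C\int_{-1}^1\psi(r)^2(\delta^2+r^2)^p\,dr\le C+CJ\delta^{2p}\le C/\delta .
$$
The remaining terms satisfy
$$
wH|y|+\frac{|\cL w|}{w}+\frac{|\nabla w|^2}{w^2}
\le C\jz(1+H)\Big(1+\sum_{i<j}\frac1{\delta^2+y_{ij}^2}\Big).
$$
For the first of them we used $p=2$ if $k\ge3$, and $|y|\le|y_{12}|$ if
$k=2$. Since $\int_{\R}(\delta^2+r^2)^{-1}dr\le C/\delta$, these terms
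also contribute at most $C/\delta$.
\end{pf}

\subsection{Proof of Theorem \ref{t4}}

We use polar coordinates around the diagonal, as in \cite{BS}, and an
occupation measure argument from the theory of stochastic persistence
\cite{Be}. What the model must supply is that \emph{every} stationary
law of the projective process has growth rate $\Lambda$. This was shown
in Proposition \ref{p3}.

\begin{pf}[Proof of Theorem \ref{t4}]
Write $z_t'-z_t=r_tv_t$ with $r_t>0$ and $|v_t|=1$. Put
$$
A=\int_0^1Db(z+\tau rv)\,d\tau,\qquad Q=\langle v,Av\rangle .
$$
Then $dr/dt=Qr$ and $dv/dt=Av-Qv$. Together with (\ref{norm}), these
equations define a Feller process on $Z\times[0,\infty)\times\Sph$. The
sets $\{r=0\}$ and $\{r>0\}$ are invariant, and on the first we recover
the projective process.

Almost surely the time averages of $|z_t|^2+|z_t'|^2$ are bounded. Also
$|Q|\le C_\sigma(\jz+\langle z'\rangle)$. So the occupation measures
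$\Pi_T$ of $(z_t,r_t,v_t)_{t\le T}$, $T\ge1$, are tight, and $Q$ is
uniformly integrable with respect to them. By the Feller property and
the martingale law of large numbers, almost surely every limit point
$\Pi$ as $T\to\infty$ is stationary.

For $a>0$, the function $\ln\frac{r_t}{a+r_t}$ is negative and has time
derivative $\frac{aQ}{a+r_t}$. Hence $\int\frac{aQ}{a+r}\,d\Pi\le0$. Let
$a\to0$, and apply Proposition \ref{p3} to the restriction of $\Pi$ to
$\{r=0\}$. We get
$$
\Lambda\,\Pi(r=0)=\int_{\{r=0\}}Q\,d\Pi\le0 .
$$
Since $\Lambda>0$, it follows that $\Pi(r=0)=0$.

If the assertion failed, there would be $T_j\to\infty$ and $a_j\to0$
with $\inf_j\Pi_{T_j}(r\le a_j)>0$. Any limit point of $\Pi_{T_j}$ would
then charge $\{r=0\}$, which we have just excluded.
\end{pf}

\section{Conclusion}

In the noisy language model (\ref{sys}) with $d\ge2$ and $\beta<1/2$,
nearly-emergence occurs at every noise level, but reproducibility may be
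lost. Weak noise, or a very slowly decaying kernel, erases the initial
state. For scalar languages and $1/4\le\beta<1/2$, strong noise
amplifies initial differences, at the rate given in Corollary \ref{c1}.

Several questions are left open. The value $1/4$ is the exact threshold
for divergence of the normalized exponent. Positivity under strong noise
begins somewhat earlier, and we have not located where. For $m\ge2$ we
have shown that the normalized exponent is bounded, but we know its sign
only for small $\sigma$ or small $\beta$. The case $d=m=1$, the range
$\beta\ge1/2$ and the discrete-time system II(D) are not treated here.

\end{document}
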